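# Fewer Switches: How Many Interruptions Does a Fair Division of Electricity Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** When electricity is scarce, households must take turns. Hartman, Baghel and Segal-Halevi gave an FPTAS for dividing connection time by the leximin rule on tree networks, and proposed studying allocations in which each household receives one contiguous interval. We study the general question: how many intervals per household does fairness require? Throughout, the network is a tree with $n$ households and height $h$, demands are integers, and utility is total connection time.

With one interval, some household may keep only an $O(1/n)$ fraction of its leximin share. Two intervals guarantee everyone an $\Omega(1/h)$ fraction. A few more barely help: for every $\delta>0$ there is $c>0$ such that $c\log h$ intervals cannot guarantee more than $h^{\delta-1}$, for arbitrarily large $h$. Our main result is that $O(\log^3 h)$ intervals guarantee every household a universal constant fraction, regardless of $n$. Finally, $O(\epsilon^{-1}\log^3 n)$ intervals guarantee a $1-\epsilon$ fraction. Each positive result is a polynomial-time conversion of any given allocation. In particular, we obtain a leximin FPTAS with polylogarithmically many interruptions per household for each fixed $\epsilon$.

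## 1 Introduction

Where the supply of electricity falls short of the demand, the operator disconnects some households so that others can be served. Hartman, Baghel and Segal-Halevi [12] study how to do this fairly. In their model, the households served at any moment must fit within the supply and must form a connected subnetwork together with the power station. They prove that a leximin-optimal allocation is NP-hard to compute, and give an FPTAS for tree networks.

Their guarantee concerns only the total connection time. But six hours of power in one piece are more useful than six hours in hundreds of pieces, and each switching operation wears the equipment. The standard sparsification argument bounds the number of pieces per household only by $O(n)$. Contiguous allocation is accordingly one of the directions left open in [12].

Can each household receive its fair share with only a few interruptions? We allow $K$ intervals per household, and ask what fraction of its leximin share *every* household can keep.

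**Contributions.** Let $S$ be the supply, and put $L:=\max\{2,\min\{h,\log(nS)\}\}$. Our results for tree networks are as follows.

| Intervals per household | Fraction that can be guaranteed | Reference |
|---|---|---|
| $1$ | $\Theta(1/n)$, even at height 2 | Theorem 1 |
| $2$ | $\Omega(1/L)$, hence $\Omega(1/h)$ | Theorem 3 |
| $c_\delta\log h$ | at most $h^{\delta-1}$, for any fixed $\delta>0$ | Theorem 2 |
| $O(\log^3 L)$ | a universal constant | Theorem 4 |
| $O(\epsilon^{-1}\log^3 n)$ | $1-\epsilon$ | Theorem 5 |

Theorems 2 and 4 are the main results. Together they show that a constant fraction takes $(\log h)^{\Theta(1)}$ intervals in the worst case, with an exponent between 1 and 3 that we do not determine. When $S$ is polynomial in $n$, Theorem 4 needs only $O((\log\log n)^3)$ intervals. Both results are asymptotic: the fraction in Theorem 4 is small, and Theorem 2 uses exponentially large demands.

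The difficulty is that a household with a small demand should stay connected while many distant branches are served in turn. This is possible only if the branches that leave room for it are grouped together in time. Different households need different groupings, and each grouping interrupts the households in those branches. Our main tool, Lemma 5, shows that $O(\log^2L)$ groups per subtree approximately satisfy all these needs at once.

### 1.1 Related Work

**Fair load shedding.** Oluwasuji et al. [15] give heuristics and integer programs for load shedding at the household level. Baghel, Ravsky and Segal-Halevi [4] use $k$-times bin packing. Neither model has the connectivity constraint of [12]. The FPTAS of [12] rests on the reduction from leximin to utilitarian optimization in [11], which specifies how long each set is connected but not in what order.

**Contiguity and preemption.** Bei et al. [5] study the price of connected bundles for indivisible goods. Alon, Azar and Berlin [2] study the value lost on a single machine when each job may be preempted only a few times. Chen et al. [7] show that an exactly optimal schedule under tree precedence constraints may have to preempt a job logarithmically often. Our constraint is different, since the ancestors of a household must be served *at the same time* as it.

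**Covering trees.** Covering a tree by few bounded-size rooted subtrees has been studied for virtual machine placement [16] and for partially ordered items [8]. There each vertex needs to be covered only once. Here different vertices need very different durations.

**Techniques.** We use random shifting [13], heavy paths [17], top trees [3] and geometric grouping [14]. Lemma 5 is inspired by quantile summaries [1, 10]. The lower bound is inspired by checkpointing with limited memory [6].

## 2 Model

We use the model of [12] on a tree rooted at the power station $s$. The other $n\ge2$ vertices are households. The supply $S$ and the demands $d_v$ are positive integers. We put $d_s:=0$ and $d_C:=\sum_{v\in C}d_v$. The vertices from $s$ to $v$ form $\mathrm{path}(v)$, and the height $h$ is the largest number of households on such a path. Logarithms are to base 2.

**Configurations.** A *feasible configuration* is a connected set $C\ni s$ with $d_C\le S$. We assume that every $\mathrm{path}(v)$ is feasible, as other households can never be served. Define the *residual supply*
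$$\rho_v:=S+\tfrac12-d_{\mathrm{path}(v)}\ \ge \tfrac12 .$$
By integrality, a connected set containing $\mathrm{path}(v)$ is feasible exactly when its demand outside that path is at most $\rho_v$.

**Solutions.** A *schedule* is a finite sequence of feasible configurations, each occupying a half-open time interval. An *allocation* $\mathbf A$ is a schedule of length 1. The utility $u_v(\mathbf A)$ is the total time for which $v$ is connected. The *intervals* of $v$ are the maximal intervals in which it is connected. In a *$K$-interval* allocation, every household has at most $K$ intervals.

Algorithms receive allocations as explicit lists with rational durations. By Carathéodory's theorem, such a list can be reduced in polynomial time to at most $n+1$ configurations without changing the utilities. We assume this has been done.

**Example.** Three households of demand 1 are adjacent to $s$, and $S=2$. Serving $\{1,2\}$, $\{2,3\}$ and $\{3,1\}$ in turn gives everyone $2/3$, with two intervals for household 1. In a 1-interval allocation someone gets at most $1/2$, because three longer intervals would all contain the midpoint.

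### 2.1 Fairness Measurements

A *leximin-optimal* allocation lexicographically maximizes the increasingly sorted vector of utilities. By convexity, all such allocations give household $v$ the same utility, its *leximin share*.

We say that $\mathbf B$ *keeps an $\alpha$ fraction* of $\mathbf A$ if $u_v(\mathbf B)\ge\alpha\, u_v(\mathbf A)$ for all $v$. Our positive results hold for every $\mathbf A$, and so in particular for a leximin-optimal one. Our negative results hold for the leximin-optimal one itself.

Following [11, 12], $\mathbf A$ is a *$\beta$-leximin-approximation* if its sorted utility vector is lexicographically at least $\beta$ times that of every allocation. If $\mathbf B$ keeps an $\alpha$ fraction of such an $\mathbf A$, then $\mathbf B$ is an $\alpha\beta$-leximin-approximation.

## 3 Few Intervals Are Not Enough

**Theorem 1.** *Every tree instance has a 1-interval allocation that gives each household at least $1/n$. For every $m$, there is an instance of height 2 with $n=3m$ in which every 1-interval allocation gives some household at most $12/n$ of its leximin share.*

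*Proof.* For the first claim, take the households $v$ in preorder and connect $\mathrm{path}(v)$ for time $1/n$.

For the second, let $S=2m+1$. Attach to $s$ a set of $m$ hubs of demand 1, each with one child of demand $S-1$. Also attach to $s$ a set of $m$ leaves of demand $S-m$. The $2m$ leaves of the tree are mutually exclusive, so each has leximin share $1/(2m)$. All hubs fit beside a leaf of demand $S-m$, so their shares exceed $1/2$.

Consider a 1-interval allocation in which everyone has positive utility. While the child of a hub is connected, no other hub is. Hence no hub's interval is covered by those of the others, and so no three of them share a point. Some hub therefore gets at most $2/m$. ∎

**Theorem 2.** *For every $\delta\in(0,1)$ there is $c>0$ for which the following holds. There are tree instances of arbitrarily large height $h$, with $h\le\log n=O(h\log h)$, in which every allocation with at most $c\log h$ intervals per household gives some household at most $h^{\delta-1}$ of its leximin share.*

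**The network.** Fix integers $b\ge2$ and $J,K\ge1$, and put $H:=b^J$. Define words by
$$\Pi_0:=\mathsf{add},\qquad \Pi_j:=(\Pi_{j-1}\ \mathsf{toss})^b .$$
Each copy of $\Pi_j$ in the recursive expansion of $\Pi_J$ is a *stage of level $j$*. Its $b$ factors $\Pi_{j-1}\,\mathsf{toss}$ are its *rounds*. The word $\Pi_J$ has $H$ letters $\mathsf{add}$, and its length $h$ lies between $H$ and $3H$.

Build a tree of height $h$, called the *trunk*, whose vertices at depth $i<h$ correspond to letter $i+1$.

- A $\mathsf{toss}$ vertex has two trunk children, *heads* and *tails*.
- An $\mathsf{add}$ vertex has $8KH$ trunk children. It also has one leaf outside the trunk, called a *side household*.

A side household $g$ is *above* a trunk vertex $z$ if its parent is a proper ancestor of $z$. It belongs to $J$ nested rounds. It is *dead at $z$* if one of these rounds ends in tails on $\mathrm{path}(z)$, and *alive at $z$* otherwise. Let $\mu(z)$ be the probability that a uniformly random downward walk on the trunk visits $z$.

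**Lemma 1.** *The demands and supply can be chosen so that (a) two trunk siblings are never connected together; (b) $z$ is never connected together with a side household that is dead at $z$; and (c) the side household with parent $z$ has leximin share $2^{-J}\mu(z)$.*

*Proof.* Assign distinct positive keys from the top down. We maintain that trunk keys decrease along paths, that the side households alive at $z$ have keys below that of $z$ and increasing with depth, and that the dead ones have keys above that of $z$.

At an $\mathsf{add}$ vertex $z$, put the new side key above all alive keys and below the key of $z$. Put the keys of the trunk children between this new key and the key of $z$. At a $\mathsf{toss}$ vertex, the households that die on tails are the deepest alive ones. So each child can get a key above those that stay alive, and below both those that die and the key of $z$.

Now replace the $i$-th smallest key by $4^i$. Let $S$ be the key of $s$. The demand of a side household is its key. The demand of a trunk vertex is its parent's key minus its own. The supply left after $\mathrm{path}(z)$ is then the key of $z$. Each trunk child of $z$ needs at least $3/4$ of it, and each dead household needs more than all of it. This proves (a) and (b). The alive households fit together, since their demands are distinct smaller powers of 4.

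All trunk leaves have the same value of $\mu$, say $\mu_0$. Connect each trunk leaf for time $\mu_0$, together with its path and all its alive households. Everyone gets at least $\mu_0$, and the side households get the amounts in (c). Conversely, if all utilities are at least $\mu_0$, then by (a) the trunk leaves partition the time equally. By (a) and (b), nobody can then get more than in our allocation. So our allocation is leximin-optimal. ∎

**Patterns.** Fix a $K$-interval allocation. A trunk child of an $\mathsf{add}$ vertex is *disturbed* if the side household of that vertex switches on or off in the interior of one of the child's intervals. By Lemma 1(a), at most $2K$ of the $8KH$ children are disturbed. A trunk vertex is *clean* if its path contains no disturbed vertex.

During an interval of a clean vertex $z$, the set of connected side households above $z$ is constant. Call this set a *pattern* of $z$. The vertex $z$ has at most $K$ patterns, and they contain only alive households. If $z'$ is an ancestor of $z$, then every pattern of $z$ restricts to a pattern of $z'$.

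Consider a round that ends at a clean $\mathsf{toss}$ vertex $z$. It is *safe* if some pattern of $z$ contains a household from an earlier round of the same stage, and none from this round. Otherwise it is *risky*, and we say that its toss *tests* every side household from the earlier rounds of that stage. If a tested household belongs to a pattern further down the path, then the toss was heads. Indeed, that pattern also contains a household of the risky round, and this household must be alive.

Put $T:=\lceil\log(4H)\rceil$. Call $z$ *typical* if it is clean and, on $\mathrm{path}(z)$, no household has had its first $T$ tests all come up heads. Whether a toss tests a given household is determined before its outcome. So the whole random walk is typical with probability at least
$$1-H\cdot\frac{2K}{8KH}-H\,2^{-T}\ \ge\ \frac12. \tag{1}$$

**Lemma 2.** *Every pattern of a typical vertex $z$ has size at most $B:=3^Jb^K\binom{T+J}{J}$.*

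*Proof.* Let $g$ belong to the pattern, and let $R_j$ be its round in its stage of level $j$. At $z$, each $R_j$ is safe, risky or unfinished.

At most $K$ of these rounds are safe. To see this, restrict the pattern witnessing that $R_j$ is safe to the parent of $g$. Its deepest household lies in the stage of level $j$ but outside $R_j$. Since $R_j$ contains the stage of level $j-1$, different levels give different patterns of the parent of $g$.

Let $t_j$ be the number of tests of $g$ in its stage of level $j$ before $z$. All these tests came up heads, so $\sum_jt_j<T$.

We can now identify $g$ by going from level $J$ down to level 1. Within a known stage, an unfinished round is unique, a risky round is determined by $t_j$, and a safe round has at most $b$ possibilities. There are at most $3^J$ sequences of types and at most $\binom{T+J}{J}$ vectors $(t_j)$. ∎

*Proof of Theorem 2.* Consider the side households whose parents are typical. By (1) and Lemma 1(c), their leximin shares sum to at least $2^{-J}H/2$.

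At any time the connected trunk vertices form a path. Applying Lemma 2 to its deepest typical vertex shows that at most $B+1\le 2B$ of these households are connected. So their utilities sum to at most $2B$. Since $T\le J\log b+3$, one of them keeps a fraction at most
$$\frac{4\cdot2^JB}{H}\ \le\ \frac{4\,b^K\,\bigl(6e(\log b+4)\bigr)^J}{b^J}.$$

Choose $b$ with $6e(\log b+4)\le b^{\delta/3}$, and let $K:=\lfloor\delta J/3\rfloor$. The fraction is then at most $4H^{2\delta/3-1}$. For large $J$, this is at most $h^{\delta-1}$, and $K\ge\delta\log h/(4\log b)$. Every internal vertex has between 2 and $8KH+1$ children, which gives the bounds on $n$. ∎

## 4 A Constant Fraction with $O(\log^3L)$ Intervals

Fix an allocation $\mathbf A$, and write $x_v:=u_v(\mathbf A)$ and $x_s:=1$. We begin with two tools that already give the result for two intervals.

### 4.1 Sweeps and Regions

**Lemma 3 (Sweep).** *Let $U$ be a set of proper descendants of $a$ such that $U\cup\{a\}$ is connected, and suppose that $\rho_v\ge\sigma>0$ on $U$. Let $p_v\ge0$ be non-increasing down $U$. There is a schedule of length at most*
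$$\max_{v\in U} p_v+\frac1\sigma\sum_{v\in U}d_vp_v$$
*that connects $\mathrm{path}(a)$ throughout, connects each $v\in U$ for one interval of length at least $p_v$, and connects nobody else.*

*Proof.* Traverse $U$ depth-first. On reaching $v$, wait until it fits and then connect it. When the traversal of its subtree ends, let $v$ *linger* for time $p_v$ and then disconnect it. A parent starts lingering no earlier than its child and lingers at least as long, so connectivity is maintained.

While we wait for $v$, the lingering demand exceeds $\rho_v\ge\sigma$. The total waiting time is therefore at most $\sum d_vp_v/\sigma$. After the traversal, at most $\max p_v$ time remains. ∎

In particular, if every path has demand at most $(1-\epsilon)S$, then one sweep with $p=x$ keeps an $\epsilon/(1+\epsilon)$ fraction of $\mathbf A$ with single intervals. The difficulty thus comes from paths that nearly exhaust the supply, so we separate the scales of $\rho$.

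Given $\tau>0$, let $\sigma_v$ be the largest number of the form $\tau2^i$, $i\in\mathbb Z$, that is at most $\rho_v$. A *region* is a maximal connected set on which $\sigma$ is constant. Its top vertex is its *gate*. For a configuration $C$, let $z_C$ be a vertex of $C$ with the smallest $\rho$.

**Lemma 4.** *Given a distribution over feasible configurations, one can find $\tau$ such that the expected number of gates in $C\setminus\mathrm{path}(z_C)$ is at most $3/2$.*

*Proof.* Choose $\log\tau$ uniformly in $[0,1)$. A household $v$ is a gate with probability at most $\log(1+d_v/\rho_v)\le d_v/(\rho_v\ln2)$. On $C\setminus\mathrm{path}(z_C)$ we have $\rho_v\ge\rho_{z_C}$, and the total demand is at most $\rho_{z_C}$. So these probabilities sum to at most $1/\ln2<3/2$.

Increasing $\tau$ until some $\tau2^i$ equals some $\rho_v$ does not change the gates. It therefore suffices to try $\tau=\rho_v$ for each vertex $v$. ∎

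Since $1/4<\sigma_v\le S+1/2$, every path from $s$ contains $O(L)$ gates.

**Theorem 3.** *On a tree, one can compute in polynomial time a 2-interval allocation that keeps an $\Omega(1/L)$ fraction of any given allocation.*

*Proof.* Apply Lemma 4 to $\mathbf A$. Then $\sum_{\text{gates }g}x_g=O(L)$.

For each region $R$ with gate $g$, sweep $R\setminus\{g\}$ with $a=g$ and $p=x$. We have $\sum_{v\in R\setminus\{g\}}d_vx_v\le\rho_gx_g\le2\sigma_gx_g$. So the sweep takes at most $3x_g$, and we pad it to exactly this length with $\mathrm{path}(g)$.

Concatenate the sweeps in preorder of their gates, and rescale. A household has one interval for the gates in its subtree and at most one more for its own region. ∎

The rest of this section proves our main result.

**Theorem 4.** *On a tree, one can compute in polynomial time an $O(\log^3L)$-interval allocation that keeps a $1/7360$ fraction of any given allocation.*

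### 4.2 Slices and Segments

Round the durations of $\mathbf A$ up to multiples of $1/(n+1)$. This gives a list of at most $2(n+1)$ configurations, with repetitions, in which $v$ occurs at least $(n+1)x_v$ times. Apply Lemma 4 to this list, and replace each $C$ in it by the following *slices*:

- the part of $C$ that lies in regions meeting $\mathrm{path}(z_C)$;
- for each gate $g\in C\setminus \mathrm{path}(z_C)$, the union of $\mathrm{path}(g)$ with the part of $C$ in the region of $g$.

These slices are feasible and cover $C$. Their total number is $M\le5(n+1)$.

The gates in a slice $\omega$ lie on one path. Let $z$ be the last of them. We call $\mathrm{path}(z)$ the *spine* of $\omega$, call the rest its *fringe* $F(\omega)$, and put $\sigma(\omega):=\sigma_z$. The *attachment* of a fringe vertex is its lowest ancestor on the spine, and lies in the same region. Every $v\in\omega$ has $\sigma_v\ge\sigma(\omega)$. Moreover $d_{F(\omega)}\le\rho_z<2\sigma(\omega)$, so
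$$\sum_\omega \frac{d_{F(\omega)}}{\sigma(\omega)}\le2M. \tag{2}$$
We identify the slices with $1,\dots,M$ so that $\sigma(\omega)$ is non-decreasing in $\omega$.

Let $m_v$ count the slices with $v$ on the spine, and let $f_v$ count those with $v$ in the fringe. Then $m_v+f_v\ge(n+1)x_v$. As $64\cdot23\cdot5=7360$, the following suffices.

> **Goal.** Build a schedule of length at most $23M$ that connects each $v$ for time at least $(m_v+f_v)/64$, in $O(\log^3L)$ intervals.

For each non-leaf vertex, choose a child $v$ with the largest $m_v$, and mark the edge to it unless $v$ is a gate. The marked edges partition the vertices into paths, called *segments*. Each segment $P$ lies in one region, whose value of $\sigma$ we denote by $\sigma_P$. Write $P(v)$ for the segment of $v$.

Let $\Omega_P$ be the set of slices whose spine contains the top of $P$, and let $m_P:=|\Omega_P|$. A child segment $c$ of $P$ in the same region has $m_c\le m_P/2$.

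The segments with $m_P\ge1$ form a tree $\mathcal T$. Each segment starts at a gate or at a vertex where $m$ at least halves. So we can fix $\Lambda=O(L)$, with $\Lambda\ge16$, such that every root path of $\mathcal T$ has at most $\Lambda$ segments. In particular $\sum_Pm_P\le\Lambda M$. Each slice is *placed* at the segment whose top ends its spine.

### 4.3 Grouping the Slices into Few Blocks

We give each $P\in\mathcal T$ a set of *thresholds* $\Theta_P\ni0$. For $\omega\in\Omega_P$, its *label* $\lambda_P(\omega)$ is defined as follows. Start with the number $\omega$. At each segment from the one where $\omega$ is placed up to $P$, round the current number down to a threshold of that segment.

The label classes of $\Omega_P$ are the *blocks* of $P$. Every block of a child segment lies inside one block of its parent. Put $\nu_P(t):=|\{\omega\in\Omega_P:\omega\ge t\}|$. The next lemma says that all these roundings together lose only a constant factor.

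**Lemma 5.** *One can choose thresholds with $|\Theta_P|=O(\log^2\Lambda)$ such that, for all $P$ and $t$,*
$$|\{\omega\in\Omega_P:\lambda_P(\omega)\ge t\}|\ \ge\ \nu_P(t)/4-m_P/\Lambda .$$

*Proof.* We work from the top down, and give each nonzero threshold a positive integer weight. The *candidates* of $P$ are:

- the weighted thresholds of its parent;
- with weight 1, the $2^i$-th largest element of $\Omega_P$, for each $i\ge0$ with $m_P/\Lambda^2\le2^i\le m_P$.

The weights of equal candidates are added. The total weight is at most $W:=\Lambda(2\log\Lambda+1)$. Put $\eta:=1/\log W$, so that $W^\eta=2$.

First discard the candidates with $\nu_P(t)<m_P/\Lambda^2$. Then, as long as two consecutive candidates $t<t'$ with weights $w,w'$ satisfy
$$\nu_P(t')(w+w')^\eta\ge\nu_P(t)\,w^\eta,$$
delete $t$ and add its weight to $t'$. The survivors $t_1<\dots<t_k$, together with 0, form $\Theta_P$.

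The final weights satisfy
$$\frac{\nu_P(t_i)}{\nu_P(t_{i+1})}>\Bigl(1+\frac{w_{i+1}}{w_i}\Bigr)^\eta\ge\Bigl(2\sqrt{w_{i+1}/w_i}\Bigr)^\eta .$$
Multiplying gives $\Lambda^2\ge(2^{k-1}/\sqrt W)^\eta$. Hence $k=O(\log^2\Lambda)$.

Suppose the subtree of $P$ in $\mathcal T$ has $\ell$ levels. We claim, by induction on $\ell$, that each candidate $t$ of initial weight $w$ satisfies
$$|\{\omega:\lambda_P(\omega)\ge t\}|\ge(w/W)^\eta\,\nu_P(t)-\ell\, m_P/\Lambda^2. \tag{3}$$
If $t$ is discarded, the right side is negative. Otherwise, following its merges leads to a survivor $t'\ge t$, of final weight $w'$, with $\nu_P(t')(w')^\eta\ge\nu_P(t)w^\eta$. Rounding at $P$ keeps every number that is at least $t'$ at least $t'$. In each child, $t'$ is a candidate of weight at least $w'$. Summing the induction hypothesis for $t'$ over the children, and adding the slices placed at $P$, proves (3).

Finally, take any $t$ with $\nu_P(t)\ge1$, and let $2^i$ be the largest power of two not exceeding $\nu_P(t)$. If $2^i<m_P/\Lambda^2$, the lemma is trivial. Otherwise, apply (3) to the $2^i$-th largest element, which is at least $t$, and use $(w/W)^\eta\ge1/2$. ∎

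### 4.4 Choosing Where Each Household Is Served

Let $r_v^P$ count the slices that have $v$ in the fringe with attachment on $P$. Thus $f_v=\sum_Pr_v^P$. There may be too many nonzero terms to serve them all, so we select a few.

A household $v\notin P$ is a *guest* of $P\in\mathcal T$ if it is a descendant of the top of $P$ in the same region, and every $w$ on the path from $v$ up to $P$, excluding $P$, satisfies
$$m_P/\Lambda\le f_w\le2\Lambda m_P. \tag{4}$$
Since $m_P$ at least halves from segment to segment within a region, each household is a guest of $O(\log\Lambda)$ segments.

We also define a duration $q_v$ that sweeps will provide cheaply. Put $q_v:=0$ for gates. For any other $v$, with parent $u$, put
$$q_v:=\min\bigl\{f_v,\ \max\{q_u,\ m_{P(u)}/\Lambda\}\bigr\}.$$
Let $a$ be a proper ancestor of $v$ in the same region, and let $(a,v]$ be the path from $a$ to $v$ without $a$. By induction,
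$$q_v\ge\min\Bigl\{m_{P(a)}/\Lambda,\ \min_{w\in(a,v]}f_w\Bigr\}. \tag{5}$$

**Lemma 6.** *For every $v$, either $q_v\ge f_v/4$ or $\sum_P r_v^P\ge f_v/2$, where the sum is over $P(v)$ and the segments of which $v$ is a guest.*

*Proof.* Suppose $q_v<f_v/4$. List the slices with $v$ in the fringe from the highest attachment to the lowest. At least $f_v/2$ of them have an index in $[f_v/4,\,3f_v/4+1]$. Take one of these, with attachment $a$ on a segment $P$. It suffices to prove (4) for all $w\in(a,v]$.

This slice and the earlier ones show that $f_w\ge f_v/4$. This slice and the later ones show that $m_P\ge f_v/4$. By (5), $m_P/\Lambda<f_v/4\le f_w$.

For the other inequality, list the slices of $w$ in the same way, and let $a'$ be the attachment of the $\lceil f_w/2\rceil$-th. Then $m_{P(a')}\ge f_w/2$, and $f\ge f_w/2$ on $(a',w]$. Now (5) gives $q_v\ge\min\{f_w/(2\Lambda),f_v/4\}$. Hence $f_w<\Lambda f_v/2\le2\Lambda m_P$. ∎

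### 4.5 Arranging One Segment

Fix $P=(v_1,\dots,v_k)\in\mathcal T$, listed from the top. Its *exits* are its children in $\mathcal T$ and the individual slices placed at $P$. The slice sets $\Omega_e$ of the exits partition $\Omega_P$.

The *items* of $P$ are the blocks of its children and the individual slices placed at $P$. An item $\beta$ has a label $\lambda(\beta)$, which is the block's label or the slice's number. It also has a position $a(\beta)$, such that its spines leave $P$ or end at $v_{a(\beta)}$. Each block of $P$ is a union of items. Once the items in each block are ordered, a *run* means a consecutive sequence of items in one block.

We now choose the extra households $E(\beta)$ that are connected while $\beta$ is served.

**Lemma 7.** *One can choose sets $E(\beta)$, consisting of vertices and guests of $P$, and order the items of each block, so that the following hold.*

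*(a) The set $\mathrm{path}(v_{a(\beta)})\cup E(\beta)$ is connected. If $v\in E(\beta)$ and $\omega\in\beta$, then $v$ is off the spine of $\omega$, and its lowest ancestor on that spine lies in $P$.*

*(b) For each vertex or guest $v$ of $P$, the items with $v\in E(\beta)$ contain at least $r_v^P/32-2m_P/\Lambda$ slices. These slices can be mapped injectively into the slices counted by $r_v^P$, each to a slice of no larger number.*

*(c) For $v\in P$, the items with $v\in\mathrm{path}(v_{a(\beta)})\cup E(\beta)$ form $O(\log^3\Lambda)$ runs. For a guest $v$ in the subtree of a child segment $c$, the items with $v\in E(\beta)$ form $O\bigl(\log^2\Lambda\cdot(1+\log\min\{\Lambda,m_P/m_c\})\bigr)$ runs, where $m_P/0=\infty$.*

*Proof.* **Step 1: the vertices of $P$.** The *reach* of a slice is the largest $j$ such that it contains $v_j$. Within each exit, permute the reaches so that they are non-decreasing in $\omega$, and call the result $\varphi(\omega)$. For all $j$ and $\theta$, this does not decrease the number of slices $\omega\ge\theta$ of that exit whose value is at least $j$.

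For an item $\beta$ of exit $e$, let $\varphi(\beta):=\varphi(\omega)$, where $\omega$ is the smallest element of $\Omega_e$ with $\omega\ge\lambda(\beta)$. Then $a(\beta)\le\varphi(\beta)\le\varphi(\omega')$ for all $\omega'\in\beta$.

The set $Y=\{\omega\in\Omega_e:\varphi(\omega)\ge j,\ \omega\ge\theta\}$ is an upper part of $\Omega_e$. Applying Lemma 5 with $t=\min Y$ shows that
$$\text{the items of $e$ with $\varphi(\beta)\ge j$ and $\lambda(\beta)\ge\theta$ contain at least }|Y|/4-|\Omega_e|/\Lambda\text{ slices.} \tag{6}$$
This is trivial if $Y$ is empty or $e$ is a single slice.

Put $v_j$ into $E(\beta)$ when $a(\beta)<j\le\varphi(\beta)$. Summing (6) over the exits at positions smaller than $j$ gives the count in (b). Within such an exit, the slices with $\varphi\ge j$ are the largest ones, and they are as many as the slices of reach at least $j$. This gives the injection.

**Step 2: cells.** Let $w_j$ be the number of slices in items with $a(\beta)=j$, plus the number in items with $\varphi(\beta)=j$. These weights sum to $2m_P$.

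We build a hierarchy of intervals of positions, called *cells*, starting from $\{1,\dots,k\}$. A cell with more than one position and weight above $m_P/\Lambda$ is split into a weighted median and the two sides of that median. Each side has at most half of the weight. The leaf cell containing $j$ therefore has depth
$$\delta_j\le2+\log\min\{\Lambda,\,m_P/w_j\}.$$
The suffix $\{j,\dots,k\}$ is a disjoint union of at most $2\delta_j+1\le\Lambda$ cells, the *cells of $j$*, and possibly a part of one leaf cell of weight at most $m_P/\Lambda$.

**Step 3: thresholds for a cell $I$.** Consider the items with $\varphi(\beta)\in I$ and label at least $t$. Let $\nu(t)$ count their slices. Let $\nu^-(t)$ be this count without the exit that contributes most, and let $\nu^c(t)$ be the count without a given child segment $c$.

For each $i\in\mathbb Z$ with $m_P/\Lambda^2\le2^i\le m_P$, put into $\Gamma_I$ the largest $t$ with $\nu(t)\ge2^i$ and the largest $t$ with $\nu^-(t)\ge2^i$, when they exist. Thus $|\Gamma_I|=O(\log\Lambda)$. Let $\theta^I$ denote $\theta$ rounded up to $\Gamma_I\cup\{\infty\}$. We claim that, for every $c$ and $\theta$,
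$$\nu^c(\theta^I)\ge\nu^c(\theta)/8-m_P/\Lambda^2. \tag{7}$$
Write $y=\nu^c(\theta)$, and assume that the right side is positive.

- If $c$ contributes at most $y/4$ to $\nu(\theta)$, take $t\in\Gamma_I$ with $t\ge\theta$ and $\nu(t)\ge y/2$. Then $\nu^c(t)\ge y/4$.
- Otherwise $\nu^-(\theta)\ge y/4$. Take $t\in\Gamma_I$ with $t\ge\theta$ and $\nu^-(t)\ge y/8$. Then $\nu^c(t)\ge\nu^-(t)\ge y/8$.

In both cases $\theta^I\le t$, which proves (7).

**Step 4: the guests.** Let $v$ be a guest with $r:=r_v^P>0$, lying in the subtree of a child segment $c$ that hangs from $v_j$. Put
$$X:=\{\omega\in\Omega_P\setminus\Omega_c:\varphi(\omega)\ge j\}.$$
The slices counted by $r$ lie outside $\Omega_c$ and have reach at least $j$. By Step 1, the $i$-th largest element of $X$ is at least the $i$-th largest of these slices, for each $i\le r$. Let $\theta_v$ be the $r$-th largest element of $X$.

Put $v$ into $E(\beta)$ if $\beta$ is not a block of $c$, $\varphi(\beta)$ lies in a cell $I$ of $j$, and $\lambda(\beta)\ge\theta_v^I$. All slices of these items are among the $r$ largest elements of $X$, which gives the injection in (b). By (6), Step 2 and (7), their number is at least
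$$\frac18\Bigl(\frac r4-\frac{2m_P}\Lambda\Bigr)-\Lambda\cdot\frac{m_P}{\Lambda^2}\ \ge\ \frac r{32}-\frac{2m_P}\Lambda .$$

If the parent of $v$ is not on $P$, then it is a guest with the same $j$ and $c$ and with no smaller $r$. So it lies in $E(\beta)$ whenever $v$ does. Together with $\varphi(\beta)\ge j$ and the exclusion of $c$, this proves (a).

**Step 5: the order.** Order each block recursively, starting at the root cell. At a cell $I$, divide the current items into *groups* by comparing their labels with $\Gamma_I$, and list the groups one after another. If $I$ is a leaf, sort each group by $\varphi$. Otherwise, divide each group among the child cells according to $\varphi$, and recurse.

Two items with $\varphi\in I$ lie in the same group at $I$ unless their labels are separated by $\Theta_P$, or by $\Gamma_{I'}$ for a cell $I'\supseteq I$. So $I$ has $O(\log^2\Lambda)$ groups over all blocks of $P$, and each group is a run.

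The items relevant to $v_j$ are those with $\varphi(\beta)\ge j$. They consist of the groups of the cells of $j$, and possibly a suffix of each group of one leaf cell. This gives $O(\log^3\Lambda)$ runs.

The items of a guest consist of some groups of the cells of $j$, with at most $|\Theta_c|$ items removed. This gives $O((\delta_j+1)\log^2\Lambda)$ runs. As $w_j\ge m_c$, part (c) follows. ∎

### 4.6 The Algorithm

The sets $E(\beta)$ were chosen without regard to the supply. However, Lemma 7(b) and (2) show that they are small on average:
$$\sum_{P}\ \sum_{\beta\text{ item of }P}\ \sum_{\omega\in\beta}\frac{d_{E(\beta)}}{\sigma(\omega)}\le2M. \tag{8}$$

Call an item of $P$ *dense* if $d_{E(\beta)}>\sigma_P/2$, and let $D_P$ count the slices in the dense items of $P$. Since $\sigma(\omega)\le\sigma_P$ on $\Omega_P$, (8) gives $\sum_PD_P\le4M$.

Set $E(\beta):=\emptyset$ for every dense item, and move these items to the end of their block, sorted by $a(\beta)$. This adds at most one run per block for each vertex of $P$, and none for a guest. So Lemma 7(a), Lemma 7(c) and (8) still hold.

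> **Procedure Play$(B,W)$**, for a block $B$ of $P=(v_1,\dots,v_k)$ and a set $W$ with $d_W\le\sigma_P/2$.
>
> For each item $\beta$ of $B$ in order, put $W':=W\cup E(\beta)$ and $C:=\mathrm{path}(v_{a(\beta)})\cup W'$.
>
> 1. If $\beta$ is a slice placed at $P$, connect $C$ for one time unit.
> 2. If $\beta$ is a block of a child $c$ and $d_{W'}\le\sigma_c/2$, call Play$(\beta,W')$.
> 3. Otherwise, connect $C$ for $|\beta|$ time units, and *postpone* $\beta$ to a separate phase Play$(\beta,\emptyset)$.

The schedule consists of three kinds of phases. Each phase is *anchored* at the top vertex of its segment, and the path to the anchor is connected throughout the phase.

- **Play phases.** These are Play$(B,\emptyset)$ for every block of the root segment and for every postponed block.
- **First sweeps.** For each $P\in\mathcal T$, put $y_P:=D_P+2m_P/\Lambda$. Sweep $P\setminus\{v_1\}$ with durations $y_P$, together with the guests of $P$ with durations $\min\{r_v^P,y_P\}$.
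- **Second sweeps.** Let $v$ have $q_v>0$ and parent $u$. Assign $v$ to $P(u)$ if $q_v>q_u$, and otherwise to the segment to which $u$ is assigned. For each $P\in\mathcal T$, sweep $P\setminus\{v_1\}$ with durations $m_P/\Lambda$, together with the other households assigned to $P$ with durations $q_v$.

A household assigned to $P$ has $q_v\le m_P/\Lambda$. So both kinds of sweep satisfy the hypotheses of Lemma 3, with $a=v_1$ and $\sigma=\sigma_P$. We run all phases in preorder of their anchors.

*Proof of Theorem 4.* All steps take polynomial time. We verify the goal of Section 4.2.

**Feasibility.** By Lemma 7(a) and induction on the calls, every set $C$ in Play is connected. It is feasible because $d_{W'}\le\sigma_P\le\rho_{v_{a(\beta)}}$.

**Length.** Every block $B$ is played exactly once, for time $|B|$. Fix a slice $\omega$. Whenever a block containing it is postponed, we have $d_{W'}>\sigma(\omega)/2$. Here $W'$ is the union of the sets $E(\beta)$, with $\omega\in\beta$, collected since the previous postponement of $\omega$. By (8), the postponed blocks therefore have total size at most $4M$. So the Play phases take at most $5M$.

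The demand of $P\setminus\{v_1\}$ is $\rho_{v_1}-\rho_{v_k}<\sigma_P$. By Lemma 3 and (2), the first sweeps take at most
$$2\sum_Py_P+\sum_v\frac{d_vf_v}{\sigma_v}\le 12M+2M.$$
In the same way, the second sweeps take at most $2M+2M$. The total length is at most $23M$.

**Utility.** While an item $\beta$ is being processed, its set $C$ stays connected, including during recursive calls. We may associate the time units of each Play phase with its slices, so that the time spent on $\beta$ corresponds to the slices of $\beta$.

Household $v$ gets $m_v$ units from the items of $P(v)$ whose spines contain it. If $v$ is a vertex or a guest of $P$, it also gets at least $r_v^P/32-y_P$ units from the items of $P$ with $v\in E(\beta)$. By Lemma 7(a), these contributions come from disjoint sets of slices, so they add up.

The first sweep of $P$ supplies at least $\min\{r_v^P,y_P\}$ more. This raises the contribution of $P$ to at least $r_v^P/32$. The second sweeps supply at least $q_v$. By Lemma 6, the total is at least $m_v+f_v/64$.

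**Intervals.** The phases anchored in the subtree of $v$ are consecutive, and give one interval. The other sweeps give $O(\log\Lambda)$ intervals. At every remaining time when $v$ is connected, an item from one of the runs in Lemma 7(c) is being processed. Each such run occupies one time interval, throughout which $v$ is connected.

The segment $P(v)$ contributes $O(\log^3\Lambda)$ runs. Let $P_1,\dots,P_t$ be the segments of which $v$ is a guest, from the top down. For $i<t$, the child $c$ of $P_i$ in the direction of $v$ has $m_c\ge m_{P_{i+1}}$. So these segments contribute at most
$$O(\log^2\Lambda)\cdot\Bigl(t+\log\Lambda+\sum_{i<t}\log\frac{m_{P_i}}{m_{P_{i+1}}}\Bigr)$$
runs. By (4), the sum telescopes to at most $\log(2\Lambda^2)$, and $t=O(\log\Lambda)$. Thus $v$ has $O(\log^3\Lambda)=O(\log^3L)$ intervals. ∎

## 5 An FPTAS with Polylogarithmically Many Intervals

If the number of intervals may be polylogarithmic in $n$, almost nothing need be lost.

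**Theorem 5.** *On a tree, given an allocation $\mathbf A$ and a rational $\epsilon\in(0,1)$, one can compute an $O(\epsilon^{-1}\log^3n)$-interval allocation that keeps a $1-\epsilon$ fraction of $\mathbf A$. The running time is polynomial in the input size and $1/\epsilon$.*

We use top trees [3], identifying each household with the edge to its parent. In our terms, a *cluster* is a set $Q$ of households with two properties. All parents of its members that lie outside $Q$ are the same vertex, its *top*. At most one member, $b(Q)$, has a child outside $Q$.

By [3], one can compute a binary hierarchy of clusters of height $H=O(\log n)$, whose leaves are the single households and whose root contains all households. Each internal cluster is the disjoint union of its children $Q_1,Q_2$. Either the children have the same top, or the top of $Q_2$ is $b(Q_1)$.

*Proof of Theorem 5.* If $\epsilon<1/n$, return $\mathbf A$, which has at most $n+1$ configurations. Otherwise put
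$$\eta:=\frac{\epsilon}{2H},\qquad\delta:=\frac{\epsilon}{4nH},\qquad g:=2\lceil\log_{1+\eta}(1/\delta)\rceil+2=O(\epsilon^{-1}\log^2n).$$

At each time, $\mathbf A$ has a *load* in $Q$, namely the demand it connects there. It also has a *flag*, which is 1 if $b(Q)$ exists and is connected, and 0 otherwise.

A *tile* of $Q$ is a timed sequence of subsets of $Q$, each closed under taking parents within $Q$. A tile carries a *bound* on the demand of its subsets, and a flag. If the flag is 1, all its subsets contain $b(Q)$.

For each cluster of height $i$, we construct at most $g$ tiles of total length 1 with the following properties.

1. The time of $\mathbf A$ can be partitioned among the tiles according to their lengths. At every time assigned to a tile, $\mathbf A$ has the tile's flag and a load at least the tile's bound.
2. Each $v\in Q$ is connected in the tiles for total time at least $(1+\eta)^{-i}x_v-2i\delta$, in at most $1+3gi$ intervals.

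For a single household, take an "on" tile of length $x_v$ and an "off" tile of length $1-x_v$.

**Pairing.** For $Q=Q_1\cup Q_2$, overlay the two time partitions. This gives each pair of tiles $(T_1,T_2)$ a length. If that length is positive, any portions of $T_1$ and $T_2$ can run side by side. Indeed, suppose $Q_2$ hangs from $b(Q_1)$ and $T_2$ has a positive bound. Then $\mathbf A$ connects $b(Q_1)$ at the common times, so $T_1$ has flag 1.

Give the pair the sum of the two bounds, and the flag of the child containing $b(Q)$, or flag 0 if there is none. The pairs then satisfy Property 1.

**Grouping.** For each flag, lay the pairs with that flag along an interval starting at 0, in non-increasing order of bound. Cut this line at the points $\delta(1+\eta)^k$, $k\ge0$. The two lines give at most $g$ *classes* in total.

Introduce a nonnegative variable for each triple $(T_1,T_2,\text{class})$ that occurs. Require that every tile and every class keep its total length. This feasible system has at most $3g$ equations, so it has a solution with at most $3g$ nonzero variables. Cut the tiles according to this solution, run the paired pieces side by side, and concatenate the pieces of each class. Every household gains at most $3g$ intervals.

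**Shifting.** For each flag, discard the first class, which has length at most $\delta$. Compress every other class in time by a factor of $1+\eta$. It becomes a tile, whose bound is the largest bound of a pair in the class.

The class that started at $\delta(1+\eta)^k$ now fits into $[\delta(1+\eta)^{k-1},\delta(1+\eta)^k)$ on the original line. All pairs there have at least its bound, so we assign it the corresponding times of $\mathbf A$.

Give the remaining time of each flag to one filler tile. For flag 1, the filler connects only the part of $\mathrm{path}(b(Q))$ in $Q$. For flag 0, it connects nobody. Its bound is the smallest load possible for that flag. Both properties now hold for $Q$.

**The root.** Concatenate the tiles of the root cluster. By Property 1 this is a feasible allocation. By Property 2 it gives $v$ at least $(1-\epsilon/2)x_v-\epsilon/(2n)$, in $O(gH)$ intervals.

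Run it for a $1-\epsilon/2$ fraction of the time, and run the 1-interval allocation of Theorem 1 for the rest. Each $v$ then gets at least $(1-\epsilon/2)^2x_v\ge(1-\epsilon)x_v$.

For the running time, we store only how much of each original configuration is assigned to each tile. Each of the $O(n)$ clusters requires one linear system of polynomial size with $0/1$ coefficients, and adds polynomially many bits to a common denominator. ∎

On trees, a $(1-\epsilon)$-leximin-approximation can be computed in time polynomial in the input size and $1/\epsilon$ [12]. Applying Theorems 4 and 5 to the output of that algorithm gives the following.

**Corollary 1.** *On tree networks, there is an FPTAS for leximin whose output has $O(\epsilon^{-1}\log^3n)$ intervals per household. There is also a polynomial-time constant-factor leximin approximation with $O(\log^3L)$ intervals per household.*

## 6 Conclusion and Future Work

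On tree networks, no fixed number of intervals secures every household a constant fraction of its leximin share, but a number polylogarithmic in the height does. Our conversions work household by household, so they apply equally to allocations chosen by other rules, such as maximum Nash welfare. Several questions remain.

**The exact threshold.** The number of intervals needed for a constant fraction lies between $\Omega(\log h)$ and $O(\log^3h)$. What is the right exponent?

**Almost the entire share.** Can a $1-\epsilon$ fraction be kept with a number of intervals polynomial in $\log h$ and $1/\epsilon$?

**Moderate demands.** The instances of Theorem 2 have very large demands. How many intervals are necessary when $S$ is polynomial in $n$?

**Time preferences.** In cake-cutting [9], agents value different parts of the interval differently. Our schedules move connection time freely, so such preferences will need other methods.

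## References

1. P. K. Agarwal, G. Cormode, Z. Huang, J. M. Phillips, Z. Wei, K. Yi. Mergeable summaries. *ACM Trans. Database Syst.*, 2013.
2. N. Alon, Y. Azar, M. Berlin. The price of bounded preemption. *SPAA*, 2018.
3. S. Alstrup, J. Holm, K. de Lichtenberg, M. Thorup. Maintaining information in fully dynamic trees with top trees. *ACM Trans. Algorithms*, 2005.
4. D. K. Baghel, A. Ravsky, E. Segal-Halevi. Time and supply fairness in electricity distribution using $k$-times bin packing. arXiv:2605.12812, 2026.
5. X. Bei, A. Igarashi, X. Lu, W. Suksompong. The price of connectivity in fair division. *SIAM J. Discrete Math.*, 2022.
6. K. Bringmann, B. Doerr, A. Neumann, J. Sliacan. Online checkpointing with improved worst-case guarantees. *ICALP*, 2013.
7. B. Chen, E. Coffman, D. Dereniowski, W. Kubiak. Structural properties of an open problem in preemptive scheduling. arXiv:1502.04600, 2015.
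8. I. Doron-Arad, G. Kortsarz, J. Naor, B. Schieber, H. Shachnai. Approximations and hardness of packing partially ordered items. arXiv:2403.01568, 2024.
9. L. E. Dubins, E. H. Spanier. How to cut a cake fairly. *Amer. Math. Monthly*, 1961.
10. M. Greenwald, S. Khanna. Space-efficient online computation of quantile summaries. *SIGMOD*, 2001.
11. E. Hartman, Y. Aumann, A. Hassidim, E. Segal-Halevi. Reducing leximin fairness to utilitarian optimization. *AAAI*, 2025. arXiv:2409.10395.
12. E. Hartman, D. K. Baghel, E. Segal-Halevi. Fairly wired: Towards leximin-optimal division of electricity. arXiv:2506.02193, 2025.
13. D. S. Hochbaum, W. Maass. Approximation schemes for covering and packing problems in image processing and VLSI. *J. ACM*, 1985.
14. N. Karmarkar, R. M. Karp. An efficient approximation scheme for the one-dimensional bin-packing problem. *FOCS*, 1982.
15. O. I. Oluwasuji, O. Malik, J. Zhang, S. D. Ramchurn. Solving the fair electric load shedding problem in developing countries. *Auton. Agents Multi-Agent Syst.*, 2020.
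16. M. Sindelar, R. K. Sitaraman, P. Shenoy. Sharing-aware algorithms for virtual machine colocation. *SPAA*, 2011.
17. D. D. Sleator, R. E. Tarjan. A data structure for dynamic trees. *J. Comput. Syst. Sci.*, 1983.
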